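# Lebesgue Constants and Off-the-Grid Support Recovery under Variable Density Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A translation-invariant kernel has many random Fourier feature expansions, since the law of the frequencies can be changed if the features are reweighted. Existing guarantees for the BLASSO see this choice only through the size of the weights. We show that exact support recovery depends on it much more finely, and we determine how. For the Fejér kernel, any symmetric sampling law with bounded weights, and any separated set $X$ of $s$ positions, we define a Lebesgue constant $L(X)$ between $1$ and $O(\sqrt s)$. We prove that $sL(X)$ is the number of samples needed to recover exactly the support of the measures carried by $X$. The upper and lower bounds match up to constants once $L(X)$ exceeds a small power of the cut-off frequency, and the lower bound holds for positive measures. In the plane, for instance, sampling a low-frequency square twice as densely keeps the cost linear in $s$ up to logarithms, whereas doing the same on a disc raises it to $s^{5/4}$.

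## 1. Introduction

### 1.1 Sparse Recovery from Reweighted Fourier Features

We study the estimation of a real sparse measure $\mu_0=\sum_{x\in Z}a_x\delta_x$ on a $d$-dimensional torus from $m$ random Fourier coefficients. For an even cut-off frequency $f_c\ge128$, let

$$\kappa(t)=\left(\frac{\sin((f_c/2+1)\pi t)}{(f_c/2+1)\sin(\pi t)}\right)^4,\qquad \ell=\sqrt{-\kappa''(0)}=\pi\sqrt{f_c(f_c+4)/3}.$$

We work on $\mathcal X=(\mathbb R/\ell\mathbb Z)^d$, so that the Fejér kernel

$$\overline K(x)=\prod_{l=1}^d\kappa(x^{(l)}/\ell)=\sum_{\omega\in\Omega}\nu(\omega)e^{\mathrm i\langle\omega,x\rangle},\qquad \Omega=\tfrac{2\pi}{\ell}\{-f_c,\dots,f_c\}^d\subset[-4,4]^d,$$

has unit width. Its spectrum $\nu$ is a symmetric probability distribution with identity covariance.

The frequencies $\omega_1,\dots,\omega_m$ are drawn independently from a symmetric law $\Lambda$ on $\Omega$, which need not be $\nu$. We assume that the weight $h=\nu/\Lambda$ is bounded by a constant $A$, and use the features

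$$\varphi_\omega(x)=\sqrt{h(\omega)}\,e^{\mathrm i\langle\omega,x\rangle}.$$

Their covariance is $\overline K(x-x')$ for every $\Lambda$. From the possibly noisy values $y_k$ of $\int\varphi_{\omega_k}\mathrm d\mu_0$, the BLASSO estimates $\mu_0$ by solving, over real measures,

$$\min_\mu\ \frac1{2m}\sum_{k=1}^m\Big|\int\varphi_{\omega_k}\mathrm d\mu-y_k\Big|^2+\lambda|\mu|(\mathcal X).\tag{$\mathcal P_\lambda$}$$

Such weights arise in two ways.

- *Variable density sampling.* In imaging, low frequencies are drawn more often than high ones, and the data are then preconditioned (Krahmer and Ward, 2014; see also Adcock et al., 2017).
- *Normalization of features.* Poon, Keriven and Peyré (2018, Section 3.4) reweight the features of the Gaussian kernel to make their derivatives bounded, and compensate in $\Lambda$.

The analysis of Poon et al. involves only the limit kernel and uniform bounds on the features, so it treats all bounded reweightings alike. We ask whether they really are alike: **with the kernel fixed, how does the number of samples needed to recover the exact number of spikes depend on $\Lambda$?**

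### 1.2 Previous Works

The BLASSO is due to De Castro and Gamboa (2012) and Bredies and Pikkarainen (2013). Candès and Fernandez-Granda (2014) proved that separated spikes are identifiable, and Duval and Peyré (2015) linked support recovery to the minimal norm certificate. The discrete counterpart is the criterion of Fuchs (2004), whose sample complexity is known precisely for Gaussian designs (Wainwright, 2009).

For random frequencies, Tang et al. (2013) obtain a nearly linear bound when the signs of the amplitudes are random. For fixed signs, Poon et al. (2018, 2023) obtain approximate recovery from a nearly linear number of samples. Their bound for exact support recovery is $s^2$, improved to $s^{3/2}$ in Poon et al. (2019), both up to logarithms. The latter paper suggests that the need for random signs is an artefact of the proof. We know of no published superlinear lower bound in this setting, nor of a bound that reflects the regularity of $\Lambda$.

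Our moment estimate adapts the argument of Candès, Romberg and Tao (2006) for uniform sampling on a grid; see Rauhut (2007) for its i.i.d. form. The mechanism behind our lower bound is *inversion bias*: the inverse of an unbiased empirical Gram matrix is biased, by an amount governed by leverage scores (Dereziński et al., 2021; Niu et al., 2025, 2026). The growth of spherical and Bochner–Riesz Lebesgue constants is classical (Liflyand, 2006), and our examples use local versions of these estimates.

### 1.3 Contributions

Our main contribution is a two-sided characterization that holds for each $\Lambda$ and each separated $X$. Theorem 4 shows that about $sL(X)$ samples suffice for arbitrary signs. Theorem 5 shows that, for every $m$ between $s^{1+\varepsilon}$ and a small multiple of $sL(X)$, support recovery fails with high probability for some positive measure carried by $X$.

We then evaluate $L$ for concrete schemes (Section 3.4). Two-level sampling of a ball has the exact exponent $\frac32-\frac1{2d}$. For Bochner–Riesz profiles, the transition to linear cost occurs at the critical index $\frac{d-1}2$.

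The failure is not caused by a lack of information. The measure remains identifiable, and discarding a suitable part of the samples restores support recovery (Corollary 6).

## 2. Dual Certificates

Constants $c,C>0$ depend only on $d$ and $A$ unless stated otherwise. A set is $\Delta$-separated if its points are at mutual $\ell^\infty$ distance at least $\Delta$. It is *separated* if this holds for the constant $\Delta_0(d)\ge2$ fixed in Appendix B. On the unit torus this is a spacing of order $1/f_c$, and a separated set has at most $f_c^d$ points.

Let $\gamma(\omega)$ list the values and first partial derivatives of $\varphi_\omega$ at the points of $Z$. Let $u$ be equal to $\operatorname{sign}(a_x)$ on the value coordinates and to $0$ on the others. The vanishing derivative pre-certificate is

$$\eta_V(x)=u^\top\Upsilon^{-1}\mathbf f(x),\qquad \Upsilon=\frac1m\sum_k\operatorname{Re}\big(\overline{\gamma(\omega_k)}\gamma(\omega_k)^\top\big),\quad \mathbf f(x)=\frac1m\sum_k\operatorname{Re}\big(\overline{\gamma(\omega_k)}\varphi_{\omega_k}(x)\big).$$

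It interpolates the signs on $Z$ with zero gradient. It is *nondegenerate* if $|\eta_V|<1$ outside $Z$ and $\operatorname{sign}(a_x)\nabla^2\eta_V(x)\prec0$ on $Z$. Replacing $\Upsilon$ and $\mathbf f$ by their expectations gives a function $\overline\eta$, which does not depend on $\Lambda$.

**Proposition 1 (Duval and Peyré, 2015; see also Poon et al., 2018, Section 2.2).** *Assume that $\Upsilon$ is invertible.*

*(i) If $\eta_V$ is nondegenerate, and $\lambda$ and the ratio of the noise level to $\lambda$ are small enough, then $(\mathcal P_\lambda)$ has a unique solution. It has $|Z|$ atoms and converges to $\mu_0$ as $\lambda\to0$.*

*(ii) If $\|\eta_V\|_\infty>1$, then no sequence of noiseless solutions with $\lambda\to0$ and at most $|Z|$ atoms converges weakly to $\mu_0$.*

We recall the reason for (ii). Such solutions eventually have exactly $|Z|$ atoms, with parameters close to those of $\mu_0$. At $\mu_0$, the Jacobian of the first order equations for amplitudes and positions is $\Upsilon$ times an invertible diagonal matrix. The solutions therefore lie on the branch given by the implicit function theorem. Along this branch the dual certificates converge to $\eta_V$, and optimality bounds them by $1$.

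## 3. Main Contributions

### 3.1 Lebesgue constants

For a function $b$ on $\Omega$, a function $F$ on $\mathcal X$ and a finite set $X\subset\mathcal X$, put

$$H[b](x)=\sum_\omega\nu(\omega)b(\omega)e^{\mathrm i\langle\omega,x\rangle},\qquad \|F\|_X=\sup_{y\in\mathcal X}\sum_{x\in X}|F(y-x)|.$$

**Definition 2 (Lebesgue constant).** *Let $H_k=H[h^k]$. The Lebesgue constant of $\Lambda$ on $X$ is*

$$L(X)=\sup_{k\ge1}\|H_k\|_X^{1/k}.$$

The functions $H_k$ are real and even, and $H_0=\overline K$. Let $\|b\|_{\mathcal A}$ be the Wiener norm, that is, the least total variation of a measure whose Fourier transform equals $b$ on $\Omega$.

**Proposition 3.** *If $X$ is separated and $|X|=s$, then*

$$\|H[b]\|_X\le2\|b\|_{\mathcal A},\qquad \|H[b]\|_X\le\sqrt{2s}\,\|b\|_{L^2(\nu)}.\tag1$$

*Moreover $1\le L(X)\le\min\{2\|h\|_{\mathcal A},\,A\sqrt{2s}\}$.*

### 3.2 Main results

In this section $X$ is a separated set of $s$ points and $\varepsilon,\rho\in(0,1)$. The constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$, $d$ and $A$.

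**Theorem 4 (Sufficiency).** *Fix a nonzero measure $\mu_0$ supported in $X$, with arbitrary signs. Then $\Upsilon$ is invertible and $\eta_V$ is nondegenerate*

*(i) with probability at least $1-\rho$, if $m\ge C\,sL(X)\log(f_c/\rho)$;*

*(ii) with probability at least $1-1/f_c$, if $m\ge C_\varepsilon\,s\,(L(X)+f_c^\varepsilon)$.*

**Theorem 5 (Necessity).** *Assume that*

$$s^{1+\varepsilon}\le m\le c_\varepsilon\,sL(X).$$

*There exist a nonempty set $Z\subset X$ and a point $y$, independent of the samples, with the following property. For the positive measures with support $Z$, with probability at least $1-1/m$, the matrix $\Upsilon$ is invertible and $|\eta_V(y)|\ge2$.*

When $L(X)\ge f_c^\varepsilon$, the two theorems locate the threshold at $m\asymp sL(X)$, with no logarithmic factor. The next statement describes what happens below it.

**Corollary 6.** *In Theorem 5, assume also that $m\ge Cs\log(f_c/\rho)$, and let $\mu_0$ be positive with support $Z$. For noiseless data, the following hold with probability at least $1-\rho-1/m$.*

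1. *The measure $\mu_0$ is the unique interpolant of least total variation.*
2. *For all small $\lambda>0$, every solution of $(\mathcal P_\lambda)$ has more than $|Z|$ points in its support.*
3. *If each sample is kept with probability $h(\omega_k)/A$, and the kept samples are used with unit weights, then the conclusion of Proposition 1(i) holds.*

**Proof.** The kept frequencies are i.i.d. with law $\nu$. There are at least $m/(2A)$ of them, except with probability $e^{-m/(8A)}$. Since $L\le2$ when $\Lambda=\nu$, Theorem 4(i) gives the third claim. The resulting certificate is a combination of the observed exponentials, so it forces any minimal interpolant to be supported on $Z$. Invertibility of $\Upsilon$ then gives the first claim. Hence all solutions converge weakly to $\mu_0$ as $\lambda\to0$, and Proposition 1(ii) gives the second claim. ∎

### 3.3 Sketch of proof

A Neumann series writes $\eta_V(y)-\overline\eta(y)$ as $T_1-T_2+T_3-\cdots$, where $T_n$ has degree $n$ in the fluctuation of the empirical kernel. The moments of $T_n$ are sums over set partitions, and a block of size $k+1$ contributes at most a multiple of $(s/m)^k\|H_k\|_X$ (Appendix C). This gives Theorem 4(i).

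When $m\ge s^{1+\varepsilon}$ and $sL(X)/m$ is bounded, only boundedly many terms matter, and each concentrates around its mean (Appendix D). Success or failure is then decided by a deterministic bias. This gives Theorem 4(ii).

For Theorem 5, we choose a subset of $X$ on which one single-block term is large (Appendix F). The difficulty is that terms of other degrees are at least as large and could cancel it. We therefore keep each point with probability $\theta$. Up to a small error, this multiplies $\mathbb ET_n$ by $\theta^n$, and a polynomial of bounded degree with a large coefficient cannot be small on all of $[0,1]$.

### 3.4 Examples

The proofs are in Appendix G. Fix $0<r\le3$.

**Two-level sampling of a cube.** Let $\Lambda\propto\nu/(2-b)$, where $b$ is the indicator of $[-r,r]^d$. Relative to $\nu$, the low frequencies are drawn twice as often. On $\Omega$, the function $b$ is the Fourier transform of a product of Dirichlet kernels, so $\|h\|_{\mathcal A}\le C\log^df_c$. By Proposition 3 and Theorem 4(i), $Cs\log^{d+1}f_c$ samples suffice.

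**Balls and Bochner–Riesz profiles.** Now take $\Lambda\propto\nu/(2-b)$ with

$$b(\omega)=(1-|\omega|^2/r^2)_+^\alpha,\qquad\alpha\ge0,$$

where $\alpha=0$ stands for the indicator of the Euclidean ball. Put $\zeta=\frac12-\frac{1+2\alpha}{2d}$.

**Proposition 7.** *The constants here may also depend on $r$ and $\alpha$. If $\alpha>\frac{d-1}2$, then $L(X)\le C$ for every separated $X$. If $\alpha<\frac{d-1}2$, then $L(X)\le Cs^\zeta$ for every separated $X$ of $s$ points, and $L(X)\ge cs^\zeta$ for the grid $X=\Delta_0\{1,\dots,n\}^d$ whenever $s=n^d\le cf_c^d$.*

Let $\alpha<\frac{d-1}2$ and $f_c^\varepsilon\le s\le cf_c^d$. By Theorem 4(ii), $C_\varepsilon s^{1+\zeta}$ samples suffice for each separated measure with at most $s$ atoms. Conversely, let $C\le m\le cs^{1+\zeta}$, and apply Theorem 5, with exponent $\zeta/2$, to a grid whose cardinality is a large multiple of $m^{1/(1+\zeta)}$. It yields a separated positive measure with at most $s$ atoms for which support recovery fails.

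The sample complexity is therefore of exact order $s^{1+\zeta}$. For two-level sampling, this is **$s^{5/4}$ for a disc** and **$s^{4/3}$ for a ball in three dimensions**.

**Rough densities.** The last example holds in every dimension and for arbitrarily large separation.

**Proposition 8.** *Let $\Delta\ge\Delta_0$, $(2s+1)\Delta\le\ell$ and $X=\{j\Delta e_1:1\le j\le s\}$. There is a law with $h\le3$ and $L(X)\asymp\sqrt s$. If $s^2\log f_c\le f_c^d$, there is also a law with $h\le3$, $\|H_1\|_X\le C$ and $L(X)\asymp s^{1/4}$.*

The first law shows that the random signs cannot be removed from the nearly linear bound of Poon et al. (2018, Theorem 8), even under their stronger separation condition. The second shows that the powers $k\ge2$ are needed in Definition 2.

## 4. Conclusion

The limit kernel and the size of the features do not determine the cost of exact support recovery. For reweighted Fourier features, this cost is the sparsity times a Lebesgue constant of the weights. It is thus sensitive to the smoothness of the sampling density and to the curvature of its discontinuities.

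Our bounds are sharp when $L(X)$ is at least a power of $f_c$. They do not identify the logarithmic factors when $L(X)$ is polylogarithmic, as for the cube. We have also treated only the Fejér kernel and i.i.d. sampling, with constants that depend on $d$.

## Appendix A. Concentration inequalities

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\|\cdot\|_1$ denotes the $\ell^1$ norm of a vector or the largest absolute column sum of a matrix.

**Lemma 9 (Tropp, 2015, Theorem 6.1.1).** *Let $Y_k$ be independent centered symmetric $D\times D$ matrices with $\|Y_k\|\le R$ and $\|\sum_k\mathbb EY_k^2\|\le V$. Then*

$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge z\Big)\le2D\exp\Big(-\frac{z^2/2}{V+Rz/3}\Big).$$

**Lemma 10 (Burkholder, 1973, Theorem 21.1).** *For $p\ge2$ and martingale differences $d_k$ adapted to $(\mathcal F_k)$,*

$$\Big\|\sum_kd_k\Big\|_{L^p}\le C_p\Big\|\sum_k\mathbb E[d_k^2|\mathcal F_{k-1}]\Big\|_{L^{p/2}}^{1/2}+C_p\Big(\sum_k\mathbb E|d_k|^p\Big)^{1/p}.$$

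## Appendix B. Notation and first properties

**The norm $\|\cdot\|_X$.** It is translation invariant and increases with $X$. Convolution with a measure therefore multiplies it by at most the total variation of that measure. On functions with spectrum in $\Omega$, each partial derivative is a convolution with a fixed Schwartz function. For such functions,

$$\|\partial^\beta F\|_X\le C^{|\beta|}\|F\|_X.\tag2$$

Taking $X$ to be a point gives the same bound for the supremum norm. Consequently there is a grid $\mathcal X_{\rm grid}$ of at most $Cf_c^d$ points such that $\|F\|_\infty\le2\max_{\mathcal X_{\rm grid}}|F|$ for all these $F$.

**The kernel.** For $j\le3$ and $|t|\le1/2$, one has $|\kappa^{(j)}(t)|\le Cf_c^j(1+f_c|t|)^{-4}$ (Candès and Fernandez-Granda, 2014, Section 2). Thus $|\partial^\beta\overline K(x)|\le C\prod_l(1+|x^{(l)}|)^{-4}$ for $|\beta|\le3$. If $X$ is $\Delta$-separated, comparison with an integral gives

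$$\sum_{x\in X,\ \|x-y\|_\infty\ge\Delta/2}|\partial^\beta\overline K(y-x)|\le C/\Delta.\tag3$$

This sum omits at most one point. For $\Delta_0$ large, every separated $X$ therefore satisfies $\|\overline K\|_X\le2$. It follows that, whenever $|\sigma_x|\le1$,

$$\Big\|\sum_{x\in X}\sigma_xe^{\mathrm i\langle\omega,x\rangle}\Big\|_{L^2(\nu)}^2\le\sum_{x,x'\in X}\overline K(x-x')\le2|X|.\tag4$$

**Proof of Proposition 3.** The first bound in (1) holds because $H[b]$ is a convolution of $\overline K$. For the second, write $\sum_x|H[b](y-x)|=\sum_x\sigma_xH[b](y-x)$ with $|\sigma_x|=1$, and use Cauchy–Schwarz and (4). The upper bounds on $L$ follow, since the Wiener norm is submultiplicative. Finally, $L(X)\ge H_1(0)=\mathbb E_\Lambda h^2\ge1$. ∎

**Matrices.** Fix $Z\subset X$ and $y\in\mathcal X$. Let $\mathcal I=\{(x,\beta):x\in Z,\ |\beta|\le1\}$, and let $\mathcal J$ be $\mathcal I$ with one additional index $*=(y,0)$. Put

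$$\phi_{(x,\beta)}(\omega)=(\mathrm i\omega)^\beta e^{\mathrm i\langle\omega,x\rangle},\qquad G(\omega)=h(\omega)\operatorname{Re}(\bar\phi\phi^\top)\in\mathbb R^{\mathcal J\times\mathcal J},$$

$$\overline G=\mathbb EG,\qquad E=\frac1m\sum_{k=1}^m\big(G(\omega_k)-\overline G\big).$$

The entries of $\overline G$ are derivatives of $\overline K$, up to sign. Its $\mathcal I\times\mathcal I$ block is $\mathbb E\Upsilon$, whose diagonal $(d+1)\times(d+1)$ blocks are identities.

Let $Q=(\mathbb E\Upsilon)^{-1}$, and extend $Q$ and $u$ to $\mathcal J$ by zeros. Let $P$ be the coordinate projection on $\mathcal I$, and let $v=e_*-Q\overline Ge_*$. Note that $\overline\eta(y)=u^\top(e_*-v)$. By (3), for $\Delta_0$ large, $\|Q\|\le\|Q\|_1\le2$ and $\|\overline G\|+\|v\|_1\le C$. If $Z$ is $\Delta$-separated, then also

$$\|Q-P\|_1\le C/\Delta,\qquad\text{and}\qquad\|v-e_*\|_1\le C/\Delta\ \text{ if }\operatorname{dist}(y,Z)\ge\Delta/2.\tag5$$

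**Lemma 11.** *For $\Delta_0$ large enough, there is $\varepsilon_0(d)\in(0,1)$ such that $\|\eta_V-\overline\eta\|_\infty\le\varepsilon_0$ implies that $\eta_V$ is nondegenerate.*

**Proof.** Since $\nabla^2\overline K(0)=-\mathrm{Id}$ and the third derivatives are bounded, $\nabla^2\overline K\preceq-\frac12\mathrm{Id}$ on a cube $\|x\|_\infty\le r_0(d)$. The function $\kappa$ decreases on its main lobe and is at most $1/16$ outside it, so $0\le\overline K\le1-c$ outside this cube.

Let $x$ be the spike closest to the evaluation point. By (3) and (5), $\overline\eta$ and its second derivatives are within $C/\Delta_0$ of those of $\operatorname{sign}(a_x)\overline K(\cdot-x)$. By (2), the same holds for $\eta_V$ with error $C(\varepsilon_0+1/\Delta_0)$. When this error is small, $|\eta_V|<1$ outside the cubes around the spikes. On the cube around $x$, the function $\operatorname{sign}(a_x)\eta_V$ exceeds $-1$, has negative definite Hessian, and has a critical point at $x$ with value $1$. ∎

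**The Neumann series.** The vector $\overline Gv$ vanishes on $\mathcal I$. Hence $\mathbf f(y)-\Upsilon(Q\overline Ge_*)_{\mathcal I}=(Ev)_{\mathcal I}$. If $\|E\|\le1/4$, then $\Upsilon$ is invertible and

$$\eta_V(y)-\overline\eta(y)=\sum_{n\ge1}(-1)^{n-1}T_n,\qquad T_n=u^\top(QE)^nv,\qquad|T_n|\le C\sqrt s\,(2\|E\|)^n.\tag6$$

Since $0\preceq G\preceq Cs\,\mathrm{Id}$ and $\mathbb EG^2\preceq Cs\,\overline G$, Lemma 9 gives

$$\mathbb P(\|E\|\ge z)\le Cs\exp\big(-c\min(z,z^2)\,m/s\big).\tag7$$

From now on we write $L=L(X)$, $t=s/m$ and $\tau=sL/m$.

## Appendix C. Moments

A *chain of length $n$* is a random variable

$$T=u^\top Q_1E\cdots Q_nEv=\sum u_{j_0}(Q_1)_{j_0i_1}E_{i_1j_1}(Q_2)_{j_1i_2}\cdots E_{i_nj_n}v_{j_n}.$$

In this definition $u,v,Q_l$ are arbitrary, real and deterministic, and each $Q_l$ vanishes outside $\mathcal I\times\mathcal I$. The *size* of the chain is $\|u\|_\infty\|v\|_1\prod_l\|Q_l\|_1$.

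Write $p$ copies of this sum side by side and put $N=np$. Then $T^p=\sum w\prod_{e=1}^NE_{i_ej_e}$, where $w$ collects the deterministic factors and each $i_e$ lies in $\mathcal I$. For a partition $\varpi$ of $\{1,\dots,N\}$, define

$$S(\varpi)=\sum w\prod_{B\in\varpi}g_B,\qquad g_B=\mathbb E\prod_{e\in B}G(\omega)_{i_ej_e}.$$

Let $S^+(\varpi)$ be the sum of the absolute values of the same terms.

Expand each $E$ over the samples and group the factors that use the same sample. This gives, term by term in the indices,

$$\mathbb ET^p=\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^N}\sum_\varpi\pm S(\varpi).\tag8$$

Here $\pi$ ranges over the partitions without singletons, because $G-\overline G$ is centered. The inner sum has $2^N$ terms, one for each set of factors in which $-\overline G$ is selected. The partition $\varpi$ is obtained from $\pi$ by making these factors singletons. The empty set contributes $+S(\pi)$, and all other terms have $|\varpi|>|\pi|$.

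**Lemma 12.** *For a chain of size at most one,*

$$S^+(\varpi)\le C^N\prod_{B\in\varpi}s^{|B|-1}\|H_{|B|-1}\|_X\le C^N(sL)^{N-|\varpi|},\tag9$$

$$|\mathbb ET^p|\le C^N\max\{(N\tau)^{N/2},(N\tau)^N\}.\tag{10}$$

*The bound (10) also holds if one sample is omitted from the sum defining $E$.*

**Proof.** Let $e$ be the first element of a block $B$, and fix all indices except $i_e=(x,\beta)$. Expanding the real parts and using $h\Lambda=\nu$, we see that $g_B$ is an average of terms

$$\pm\partial^{\beta'}H_{|B|-1}(z\pm x),\qquad|\beta'|\le2|B|,$$

where $z$ and $\beta'$ do not depend on $x$. Since $H_{|B|-1}$ is even, (2) gives

$$\sum_{i_e\in\mathcal I}|g_B|\le C^{|B|}\|H_{|B|-1}\|_X,\tag{11}$$

uniformly in the other indices.

Attach each factor of $S^+(\varpi)$ to the leftmost index on which it depends. Then sum the indices from left to right, bounding each sum uniformly in the remaining ones. When an index is summed, the only surviving factors that involve it are those attached to it. There are three cases.

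- An index $j$ carries an entry of some $Q_l$ or of $v$, and possibly an entry of $u$. Together these sums contribute at most the $p$-th power of the size.
- An index $i_e$ with $e$ first in its block carries $g_B$, and contributes (11).
- Any other index $i_e$ carries nothing, and contributes $|\mathcal I|\le(d+1)s$.

This proves (9), since $\|H_0\|_X\le2$ and $\|H_k\|_X\le L^k$.

As $sL\ge1$, the contribution of $\pi$ to (8) is at most $C^N\tau^{N-|\pi|}$. There are at most $\binom NqN^{N-q}$ partitions with $q$ blocks, and $q\le N/2$ in the absence of singletons. This gives (10). Omitting a sample only decreases the falling factorial in (8). ∎

## Appendix D. Concentration around the bias

Put $k_0=\lceil2/\varepsilon\rceil$ and $n_0=k_0+1$.

**Proposition 13.** *Assume that $m\ge s^{1+\varepsilon}$ and $\tau\le\tau_0$, and let $q\ge1$. With probability at least $1-C(\varepsilon,\tau_0,q)\,t^q$, the matrix $\Upsilon$ is invertible and*

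$$\Big|\eta_V(y)-\overline\eta(y)-\sum_{n=1}^{n_0}(-1)^{n-1}\mathbb ET_n\Big|\le t^{1/8}.$$

**Proof.** Constants here may depend on $\varepsilon,\tau_0,q$ and the moment order $p$. We may assume that $t$ is small. Note that $s\le t^{-1/\varepsilon}$ and $m\le t^{-1-1/\varepsilon}$.

By (7), $\|E\|$ is bounded in every $L^p$, and $2\|E\|\le t^{1/4}$ with probability at least $1-Ct^q$. On this event, the terms of (6) with $n>n_0$ sum to $O(t^{1/4})$. By Markov's inequality, it remains to prove that

$$\|T_n-\mathbb ET_n\|_{L^p}\le Ct^{1/4}\qquad\text{for }n\le n_0\text{ and all large }p.\tag{12}$$

*Removing one sample.* Let $G_1=G(\omega_1)$ and $E'=E-(G_1-\overline G)/m$. The matrix $E'$ is independent of $\omega_1$, and $\|E'\|$ is bounded in every $L^p$. For a real vector $z$, put

$$[z]=\sqrt{h(\omega_1)}\,|\phi(\omega_1)^\top z|+\|z\|=(z^\top G_1z)^{1/2}+\|z\|.$$

Then $[z]\le C\sqrt s\,\|z\|$ and $|z^\top(G_1-\overline G)z'|\le C[z][z']$.

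Let $v_j=(QE)^jv$ and $v_j'=(QE')^jv$. Given $\omega_1$, the real and imaginary parts of $\phi(\omega_1)^\top v_j'$ are chains of bounded size if $j\ge1$, and are bounded if $j=0$. By (10), $[v_j']$ is bounded in every $L^p$. The identity

$$v_j-v_j'=\frac1m\sum_{l<j}(QE)^{j-1-l}Q(G_1-\overline G)v_l'$$

gives $[v_j-v_j']\le Ct\sum_{l<j}(2\|E\|)^{j-1-l}[v_l']$. Hence $R=\max_{j<n}[v_j]$ is bounded in every $L^p$.

Telescoping in the other order, with $w_l^\top=u^\top(QE')^lQ$, we get

$$D_1:=T_n-u^\top(QE')^nv=\frac1m\sum_{l<n}w_l^\top(G_1-\overline G)v_{n-1-l}.$$

Thus $|D_1|\le CUR/m$, where $U=\sum_{l<n}[w_l]$.

Let $\mathbb E_1$ denote expectation over $\omega_1$ alone. The $w_l$ do not depend on $\omega_1$, and their norms are $O(\sqrt s)$ in every $L^p$. Since $\|\overline G\|\le C$, it follows that

$$\|U\|_{L^p}\le Cs,\qquad\|\mathbb E_1U^2\|_{L^p}\le Cs.$$

The first bound gives $\|D_1\|_{L^p}\le Ct$. Using both bounds and the inequality $R^2\le t^{-1/2}+t^{1/\varepsilon}R^{2+4/\varepsilon}$, we also obtain

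$$m\|\mathbb E_1D_1^2\|_{L^{p/2}}\le\frac Cm\big(t^{-1/2}s+t^{1/\varepsilon}s^2\big)\le Ct^{1/2}.$$

*Summing over the samples.* Define $D_k$ in the same way by omitting the $k$-th sample, and let $\mathcal F_k=\sigma(\omega_1,\dots,\omega_k)$. Since $T_n-D_k$ does not depend on $\omega_k$, the martingale differences of $T_n$ are $d_k=\mathbb E[D_k|\mathcal F_k]-\mathbb E[D_k|\mathcal F_{k-1}]$. They satisfy $\mathbb E[d_k^2|\mathcal F_{k-1}]\le\mathbb E[\mathbb E_kD_k^2|\mathcal F_{k-1}]$. Lemma 10 yields

$$\|T_n-\mathbb ET_n\|_{L^p}\le C(t^{1/4}+m^{1/p}t).$$

For large $p$, this is (12). ∎

## Appendix E. Proof of Theorem 4

By Lemma 11, it suffices to show that $\Upsilon$ is invertible and that $|\eta_V-\overline\eta|\le\varepsilon_0/2$ on $\mathcal X_{\rm grid}$.

**Part (i).** Let $N_0=\lceil C_1\log(f_c/\rho)\rceil$ and $\theta=\varepsilon_0/8$, and fix a grid point. For each $n\le N_0$, choose an even $p$ with $N_0\le np\le3N_0$. The chain $T_n$ has size at most $C2^n$, and the hypothesis makes $N_0\tau$ as small as we wish. By (10),

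$$\mathbb P(|T_n|>\theta^n)\le\big(C\sqrt{N_0\tau}/\theta\big)^{np}\le e^{-N_0}.$$

By (7), $\|E\|\le1/4$ except with probability $Cse^{-N_0}$. Outside these events, (6) is bounded by $\varepsilon_0/4+C\sqrt s\,2^{-N_0}$. For $C_1$ large, this is at most $\varepsilon_0/2$, and the total failure probability is at most $Cf_c^d(N_0+s)e^{-N_0}\le\rho$.

**Part (ii).** Since $s\le f_c^d$, we have $m\ge s^{1+\varepsilon/d}$. Apply Proposition 13 with the parameters $\varepsilon/d$, $\tau_0=1$ and $q=(d+1)/\varepsilon$. By (10) with $p=1$, the sum of the $|\mathbb ET_n|$ is at most $C(\varepsilon)\sqrt\tau$. For $C_\varepsilon$ large, this bias plus $t^{1/8}$ is at most $\varepsilon_0/2$. Since $t\le f_c^{-\varepsilon}/C_\varepsilon$, a union bound over the grid leaves a failure probability of at most $1/f_c$. ∎

## Appendix F. Proof of Theorem 5

We choose three constants in order: $M\ge2$ large in terms of $\varepsilon$, then $\Delta\ge\Delta_0$ large in terms of $M$, then $c_\varepsilon$ small. In this proof, $c$ and $C$ may depend on $\varepsilon$ but not on $M$ or $\Delta$, while $C_M$ may also depend on $M$.

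The hypothesis and Proposition 3 give $1\le c_\varepsilon A\sqrt{2s}$. A small $c_\varepsilon$ therefore makes $t\le s^{-\varepsilon}$ as small as needed.

**Step 1: reduction to a critical set.** Put $\tau_*=M^{k_0}$, and write $\tau(Y)=|Y|L(Y)/m$ for $Y\subset X$. Each point of $X$ has fewer than $J=\lceil2\Delta+1\rceil^d$ other points at distance less than $\Delta$. A greedy colouring thus splits $X$ into at most $J$ sets that are $\Delta$-separated. One of them has Lebesgue constant at least $L(X)/J$.

Enlarge this set to a maximal $\Delta$-separated subset $Y$ of $X$. Then $|Y|\ge s/J$, so $\tau(Y)\ge\tau(X)/J^2\ge\tau_*$ if $c_\varepsilon$ is small.

Now shrink $Y$ to a minimal subset with $\tau(Y)\ge\tau_*$. It has at least two points, because $L(Y)\ge1/t>A$. Removing a point lowers $\|H_k\|_Y$ by at most $A^k$, and so lowers $L(Y)$ by at most $A$. Minimality gives $\tau(Y)\le2\tau_*+At\le3\tau_*$.

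We replace $X$ by $Y$ and redefine $s,L,t,\tau$ accordingly. This decreases $t$ and preserves $m\ge s^{1+\varepsilon}$. The set $X$ is now $\Delta$-separated, with

$$\tau_*\le\tau\le3\tau_*.$$

Its cardinality is large, since $A\sqrt{2s}\ge L\ge1/t$.

Let $\tau_k=t\|H_k\|_X^{1/k}$, so that $\tau=\sup_k\tau_k$. For $k>k_0$ we have $\tau_k\le tAs^{1/k}\le At^{1/2}\le1$. Hence there is a smallest $k\le k_0$ with $\tau_k\ge M^k$. For this $k$,

$$\max\{1,\tau_1,\dots,\tau_{k-1}\}\le\tau_k/M.\tag{13}$$

**Step 2: one large term.** Let $F=H[(1+|\omega|^2)^kh^k]$ and $W=\|F\|_X$. The function $(1+|\omega|^2)^{-1}=\int_0^\infty e^{-z}e^{-z|\omega|^2}\mathrm dz$ is the Fourier transform of a probability measure. Therefore

$$W\ge\|H_k\|_X=(\tau_k/t)^k.$$

Choose $y$ with $\sum_{x\in X}|F(y-x)|=W$, and build a set $X'\subset X$ as follows.

1. Take the points where $F(y-x)$ has a given sign, choosing the sign for which they contribute at least $W/2$.
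2. Add the $\lfloor s/4\rfloor$ points where $|F(y-x)|$ is smallest. They contribute at most $W/4$.
3. Remove the point at distance less than $\Delta/2$ from $y$, if there is one.

Since $\|F\|_\infty\le C$, we obtain

$$s':=|X'|\ge s/5,\qquad\Big|\sum_{x\in X'}F(y-x)\Big|\ge W/4-C.\tag{14}$$

For $Z\subset X'$ with all signs positive, define the simplified chain

$$T_n^0(Z)=u^\top(PE)^ne_*=\sum_{i_1,\dots,i_n\in\mathcal I}u_{i_1}E_{i_1i_2}\cdots E_{i_n*}.$$

Apply (8) to $T_{k+1}^0(X')$ with $p=1$. The term in which $\varpi$ is a single block equals $m^{-k}S$, where

$$S=\mathbb E\big[u^\top(PG)^{k+1}e_*\big].$$

In every other term, all blocks have at most $k$ elements. By (9) and (13), these terms total at most $C(\tau_k/M)^k$.

To evaluate $S$, write $G=\frac h2(\bar\phi\phi^\top+\phi\bar\phi^\top)$ and note that

$$u^\top\phi=\sum_{x\in X'}e^{\mathrm i\langle\omega,x\rangle},\qquad\phi^\top P\bar\phi=s'(1+|\omega|^2),\qquad\phi^\top P\phi=(1-|\omega|^2)\sum_{x\in X'}e^{2\mathrm i\langle\omega,x\rangle}.$$

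The two products that select the same summand of $G$ in all $k+1$ factors contribute together

$$2^{-k}s'^k\sum_{x\in X'}F(y-x).$$

Every other product is bounded in modulus by $Ch\,s'^{k-1}|u^\top\phi|\,|\phi^\top P\phi|$. By (4), $\|u^\top\phi\|_{L^2(\nu)}\le C\sqrt{s'}$. The same bound holds for $\phi^\top P\phi$: cut the torus into $4^d$ cubes of side $\ell/4$, and observe that the doubles of the points in each cube form a separated set. By Cauchy–Schwarz, these products contribute $O(s'^k)$.

Since $W\ge1/t$ is large, (14) gives $m^{-k}|S|\ge ct^kW\ge c\tau_k^k$. For $M$ large, we conclude that

$$|\mathbb ET_{k+1}^0(X')|\ge c\tau_k^k-C(\tau_k/M)^k\ge c'M.\tag{15}$$

**Step 3: excluding cancellation.** The entries of $E$ do not depend on $Z$. Summing first over the derivative parts of the indices, we can write

$$\mathbb ET_n^0(Z)=\sum_{\mathbf x\in Z^n}\Gamma_n(\mathbf x),$$

with $\Gamma_n$ independent of $Z$. We claim that, for $n\le n_0$,

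$$\sum_{\mathbf x\in(X')^n\text{ with a repeated point}}|\Gamma_n(\mathbf x)|\le C_M\,t.\tag{16}$$

Fix $e<e'$, and repeat the proof of Lemma 12 under the constraint that $i_e$ and $i_{e'}$ sit at the same point. Attach this constraint to $i_e$. The sum over $i_e$ now has $d+1$ bounded terms.

If $\varpi=\pi$, there are no singletons, so a constant replaces either a factor $s$ or a factor $L^{|B|-1}\ge L$. If $\varpi\ne\pi$, then $|\varpi|>|\pi|$, and (9) already saves a factor $sL$. Since $L\le Cs$, the total is at most $C\tau^n/L=C\tau^{n-1}t$. This proves (16).

Put $\mathcal B(Z)=\sum_{n\le n_0}(-1)^{n-1}\mathbb ET_n^0(Z)$. Let $Z_\theta$ contain each point of $X'$ independently with probability $\theta$. A tuple of $n$ distinct points survives with probability $\theta^n$, so (16) gives

$$\mathbb E\,\mathcal B(Z_\theta)=\sum_{n=1}^{n_0}(-1)^{n-1}\theta^n\,\mathbb ET_n^0(X')+O(C_Mt).$$

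The polynomial on the right has degree at most $n_0$ and, by (15), a coefficient of modulus at least $c'M$. By equivalence of norms, its maximal modulus on $[0,1]$ is at least $c''M$. Fix $M$ so that $c''M\ge5$. For small $t$, some deterministic set $Z\subset X'$ then satisfies $|\mathcal B(Z)|\ge4$. This set is not empty.

**Step 4: back to the certificate.** For this $Z$, the difference $T_n-T_n^0$ telescopes into $n+1$ chains, each containing a factor $Q-P$ or $v-e_*$. By (5) and (10),

$$|\overline\eta(y)|+\sum_{n\le n_0}|\mathbb ET_n-\mathbb ET_n^0|\le C_M/\Delta.$$

Fix $\Delta$ so that this is at most $1$. Apply Proposition 13 with $\tau_0=3\tau_*$ and $q=2+1/\varepsilon$. Except with probability $C_Mt^q\le C_Mt/m\le1/m$, the matrix $\Upsilon$ is invertible and

$$|\eta_V(y)|\ge4-1-t^{1/8}\ge2.\qquad∎$$

## Appendix G. Proofs for the examples

### G.1 Proof of Proposition 7

Here $h=c_b(2-b)$ with a normalizing constant $c_b\in[1/2,1]$.

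**Comparison with an integral.** Under $\nu$, the coordinates are independent, and each is a sum of four discrete uniform variables. Replace these by uniform variables on $[-\sqrt3/2,\sqrt3/2]$, and call $w$ the resulting density on $\mathbb R^d$. It is continuous, and positive on $(-2\sqrt3,2\sqrt3)^d$. The distribution functions of a coordinate under the two laws differ by $O(1/f_c)$.

Let $g$ be a compactly supported radial function whose profile has total variation $V$. Its variation along any line is at most $2V$. Replacing one coordinate at a time and integrating by parts gives

$$\Big|\sum_\omega\nu(\omega)g(\omega)-\int wg\Big|\le CV/f_c.\tag{17}$$

**Upper bounds.** Fix $j\ge1$. A smooth dyadic partition in the variable $1-|\omega|^2/r^2$ gives $b^j=\sum_{R\le R_0}b_R+b_*$, where $R$ ranges over the powers of two from $1$ to $R_0=s^{1/d}$.

Each $b_R$ is smooth, is supported in a set of volume $O(1/R)$, and satisfies $|\partial^\beta b_R|\le CR^{|\beta|-\alpha}$. By Cauchy–Schwarz with the weight $(1+|x|/R)^d$, and by Plancherel's theorem,

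$$\|b_R\|_{\mathcal A}\le CR^{d/2}\sum_{|\beta|\le d}R^{-|\beta|}\|\partial^\beta b_R\|_{L^2(\mathbb R^d)}\le CR^{(d-1)/2-\alpha}.$$

If $\alpha>\frac{d-1}2$, the full dyadic series converges in the Wiener norm, and Proposition 3 gives $L\le C$.

Let now $\alpha<\frac{d-1}2$. The terms with $R\le R_0$ have total Wiener norm $O(s^\zeta)$. The remainder $b_*$ is $O(R_0^{-\alpha})$ and lives on a shell of width $O(1/R_0)$. By (17) and $R_0\le f_c$, this shell has $\nu$-mass $O(1/R_0)$. Thus $\sqrt s\,\|b_*\|_{L^2(\nu)}\le Cs^\zeta$, and (1) gives $\|H[b^j]\|_X\le C_js^\zeta$.

This bounds $\|H_k\|_X^{1/k}$ for the finitely many $k\le1/(2\zeta)$. For larger $k$, we use $\|H_k\|_X^{1/k}\le A(2s)^{1/(2k)}\le Cs^\zeta$.

**Lower bound.** Let $R=n\Delta_0$. Since $L\ge1$, we may assume that $R$ is large. Choose $\chi\in C_c^\infty(-1,1)$ orthogonal to the polynomials of degree less than $d$, with $\int_{-1}^0|z|^\alpha\chi(z)\,\mathrm dz=1$. This is possible because $|z|^\alpha\mathbf 1_{z<0}$ is not a polynomial on $(-1,1)$. Put

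$$g(\omega)=\chi(R(|\omega|-r)),\qquad\psi(x)=(2\pi)^{-d}\int g(\omega)e^{-\mathrm i\langle\omega,x\rangle}\mathrm d\omega.$$

The Fourier transform of the surface measure of the sphere is $O((1+|x|)^{-(d-1)/2})$, and so are all its derivatives (Stein, 1993, Chapter VIII). For $|x|\le R$, use polar coordinates and a Taylor expansion in the radius. The vanishing moments of $\chi$ give

$$|\psi(x)|\le CR^{-1-d}(1+|x|)^{d-(d-1)/2}\le CR^{-(d+1)/2}.$$

The $d$-th power of the Laplacian, applied to $g$, is a radial function of size $O(R^{2d})$ on a shell of width $2/R$. Hence $|x|^{2d}|\psi(x)|\le CR^{2d-1}|x|^{-(d-1)/2}$. Together these bounds give

$$|\psi(x)|\le CR^{-(d+1)/2}(1+|x|/R)^{-2d}.$$

Since $X$ is a grid, the integral of $|H[b]|$ over any axis-parallel cube of side $R$ is at most $\Delta_0^d\|H[b]\|_X$. Tiling $\mathbb R^d$ by such cubes, we find

$$\Big|\sum_\omega\nu\,b\,g\Big|=\Big|\int_{\mathbb R^d}H[b]\,\psi\Big|\le CR^{-(d+1)/2}\|H[b]\|_X.$$

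On the other hand, (17) gives, as $R\to\infty$,

$$\sum_\omega\nu\,b\,g=R^{-1-\alpha}\Big((2/r)^\alpha\int_{|\omega|=r}w+o(1)\Big)+O(R^{-\alpha}/f_c).$$

This is at least $cR^{-1-\alpha}$ when $C\le R\le cf_c$. Therefore $\|H[b]\|_X\ge cR^{(d-1)/2-\alpha}\ge cs^\zeta$. Since $H_1=c_b(2\overline K-H[b])$ and $\|\overline K\|_X\le2$, the lower bound on $L(X)$ follows. ∎

### G.2 Proof of Proposition 8

The Rudin–Shapiro signs $\sigma_j=\pm1$ satisfy $|\sum_{j\le s}\sigma_je^{\mathrm ij\theta}|\le5\sqrt s$ for all $\theta$ (Rudin, 1959). With $x_j=j\Delta e_1$, put

$$b(\omega)=\frac1{10\sqrt s}\sum_{j=1}^s\sigma_j\cos\langle\omega,x_j\rangle,\qquad|b|\le\tfrac12.$$

The set $X\cup(-X)$ is separated, so (3) gives $H[b](x_j)=(\sigma_j+O(1/\Delta_0))/(20\sqrt s)$. For $\Delta_0$ large, $\|H[b]\|_X\ge\sqrt s/40$. The law $\Lambda\propto\nu/(1+b)$ thus has $h\le3$ and, by Proposition 3, $L(X)\asymp\sqrt s$.

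For the second law, draw uniform signs $\xi(\omega)=\xi(-\omega)$, independently over the pairs $\{\omega,-\omega\}$, and put $b'=\xi\sqrt{1+b}$. We have $\sum_\omega\nu(\omega)^2\le Cf_c^{-d}$. Hoeffding's inequality on $\mathcal X_{\rm grid}$ therefore provides a realization with

$$\|H[b']\|_X\le s\|H[b']\|_\infty\le Cs\sqrt{f_c^{-d}\log f_c}\le C.$$

Take $\Lambda\propto\nu/(4+b')$, for which $h\le3$. Then $h\propto4+b'$ and $h^2\propto17+8b'+b$. Hence $\|H_1\|_X\le C$ and $\|H_2\|_X\ge c\sqrt s-C$. Since $\|H_k\|_X^{1/k}\le A(2s)^{1/4}$ for all $k\ge2$, we obtain $L(X)\asymp s^{1/4}$. ∎
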